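# A Sharp Threshold for Stable Preference Poisoning Attacks on Offline RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Xu and Lai (2026) reduce targeted label flipping in log-linear Direct Preference Optimization (DPO) to binary sparse approximation, and propose the Binary Matching Pursuit Attack (BMP-A). They evaluate it on planted targets, which are built from a known flip set. We ask what pursuit achieves on an unplanted target, and whether another attack can do better. For $n$ random comparisons in dimension $d$, we find the exact asymptotic trade-off between flips and residual for BMP-A with signed scores. The residual stalls at $\sqrt{d/(8\log(n/d))}$. We also compute the optimal trade-off, which is strictly better. Our main result is that the pursuit curve is the exact limit of attacks that depend stably on the target. Any attack that beats it must change $\Omega(d/\log n)$ flips between nearly identical targets. Below the floor, this holds however many labels the attack flips. The lower bounds allow unlimited computation on the dataset and cover polynomials of degree $o(d)$.

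## 1 Introduction

Offline reinforcement learning from human feedback (RLHF) fits a policy to a fixed set of pairwise preferences, for example by DPO (Rafailov et al., 2023). An attacker can steer the result by adding comparisons (Nika et al., 2025) or by flipping labels. Yang, Xu and Lai (2026) show that each flip adds a fixed vector to the gradient of log-linear DPO. A targeted attack therefore selects columns of a dictionary whose sum approximates a target vector. They prove that BMP-A, adapted from Wen and Li (2021), recovers a sufficiently sparse flip set when the dictionary is incoherent.

However, a target chosen for the behavior it induces need not be a sum of a few columns. For such a target there is nothing to recover, and a different question arises:

> *How close does pursuit get to an unplanted target with a given number of flips, and can another attack get closer?*

The difficulty is that a flip cannot be scaled down. A well-chosen column moves the gradient slightly toward the target, but most of its length points elsewhere. Later flips must remove that error while adding their own.

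We answer the question for random dictionaries in three steps. First, we compute the flip–residual curve of BMP-A, including the floor at which these two effects cancel, and give a stable attack with the same curve. Second, we show that no stable attack improves either the curve or the floor. Third, we compute the true minimum number of flips and show that it lies strictly below the curve.

**Additional Related Work.** Greedy encoding of sparse regression codes attains the optimal distortion by using decreasing coefficients (Venkataramanan, Sarkar and Tatikonda, 2014), which label flips do not allow. With binary coefficients, Gamarnik and Zadik (2017) determine the best residual for an unplanted target up to a constant factor. Gamarnik et al. (2022) locate a barrier of the same order as our floor, without a sharp constant, for $\ell_\infty$ discrepancy with $n$ proportional to $d$. Exact thresholds are known for Lipschitz algorithms in spin glasses and perceptrons (Huang and Sellke, 2025a; Huang, Sellke and Sun, 2026), and for online algorithms in submatrix selection (Bhamidi, Gamarnik and Gong, 2025). Our bounds need neither a Lipschitz constant nor an online order.

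Several ideas in the proof have precedents. Our ladder argument follows Wein (2022) and Bresler and Huang (2021). Huang and Sellke (2025b) show that gapped local optima are hard to find, and Sellke (2025) obtains a sharp bound by post-processing a hypothetical algorithm. Covers of bounded multiplicity appear in the study of replicability (Chase et al., 2024).

## 2 Problem Formulation

### 2.1 Label Flip Attack on DPO

Comparison $i$ has label $o_i\in\{\pm1\}$ and feature difference $\Delta\psi_i\in\mathbb R^d$. Put $v_i=o_i\beta\Delta\psi_i$ and $V=[v_1,\dots,v_n]$. With $\lambda>0$, the log-linear DPO loss is
$$L_{\rm DPO}(\theta)=\sum_i\log\big(1+e^{-\langle v_i,\theta-\theta_\mu\rangle}\big)+\tfrac\lambda2\|\theta-\theta_\mu\|^2 .$$
Flipping the labels marked by $x\in\{0,1\}^n$ adds $Vx$ to its gradient. For a target parameter $\theta^\dagger$, write $y=-\nabla L_{\rm DPO}(\theta^\dagger)$. The approximate attack problem of Yang, Xu and Lai is
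$$K^\star(y,\varepsilon)=\min\{\|x\|_0:\ x\in\{0,1\}^n,\ \|y-Vx\|\le\varepsilon\}.$$

By strong convexity, $\theta^\dagger\mapsto y$ is a homeomorphism of $\mathbb R^d$, so we call $y$ itself the target. The residual measures the error of the poisoned parameter $\hat\theta$ in both directions:
$$\lambda\|\hat\theta-\theta^\dagger\|\le\|y-Vx\|\le(\lambda+\|V\|^2/4)\,\|\hat\theta-\theta^\dagger\|.$$

### 2.2 Random Comparisons and Unplanted Targets

**Assumption 2.1 (Random comparisons).** We have $d\to\infty$ and $n=d^{\gamma+o(1)}$ for a fixed $\gamma>1$. The comparisons are independent, and $\beta\Delta\psi_i$ is uniform on the unit sphere. Given the features, $o_i=+1$ with probability $\sigma(\langle\beta\Delta\psi_i,\theta^\circ\rangle)$, where $\sigma$ is the sigmoid and $\|\theta^\circ\|=O(\sqrt d)$.

The columns $v_i$ then have density $2\sigma(\langle v,\theta^\circ\rangle)\le2$ relative to the uniform law. The case $\theta^\circ=0$ is the normalized Gaussian dictionary. "With high probability" (whp) means with probability tending to one. Define
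$$L=\log(n/d),\qquad N=\frac d{2L}.$$
We measure flips in units of $N$ and distances in units of $\sqrt N$. Throughout, $0<s<a$ are fixed, the tolerance is $s\sqrt N$, and we consider the targets
$$y(u)=y^\circ+a\sqrt N\,u,\qquad \|u\|=1 .$$
The center $y^\circ=0$ corresponds to the clean policy. We write $x(u)$ for the output of an attack on $y(u)$.

## 3 Binary Matching Pursuit Attack (BMP-A)

### 3.1 The Flip–Residual Curve

Starting from $r=y$, BMP-A repeatedly subtracts the unused column that maximizes $|\langle v_i,r\rangle|$. A negatively correlated column increases the residual, so we also consider *signed* BMP-A, which maximizes $\langle v_i,r\rangle$. Define
$$\kappa_{\rm mp}(a,s)=\begin{cases}a-s+\dfrac12\log\dfrac{2a-1}{2s-1},&s>1/2,\\[2mm] \infty,&s\le1/2.\end{cases}$$

**Theorem 3.1 (Cost of pursuit).** Fix $\kappa\in(0,\infty)$.

(a) If $\kappa>\kappa_{\rm mp}(a,s)$, then whp signed BMP-A reaches residual $s\sqrt N$ within $\kappa N$ flips, simultaneously for all $y$ with $\|y\|\le a\sqrt N$.

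(b) If $\kappa<\kappa_{\rm mp}(a,s)$ and $y$ is independent of $V$ with $\|y\|=a\sqrt N$, then whp neither version reaches residual $s\sqrt N$ within $\kappa N$ flips.

The best available score is about $\|r\|/\sqrt N$, so one flip changes $\|r\|^2$ by about $1-2\|r\|/\sqrt N$. Progress stops at
$$\frac{\sqrt N}2=\sqrt{\frac{d}{8\log(n/d)}} .$$

### 3.2 A Stable Attack with the Same Curve

*Staged BMP-A* has a small parameter $\tau$ and runs in time $O(nd)$:

1. Split the indices into $\lfloor\kappa/\tau\rfloor$ nearly equal groups, and set $m=\lfloor\tau N\rfloor$ and $r=y$.
2. Draw independent exponential offsets $\omega_i$ of mean $L^{-2}$.
3. For each group in turn, flip its $m$ columns with the largest $\langle v_i,r\rangle+\omega_i$, and subtract their sum from $r$.

**Theorem 3.2 (Stable attacks above the floor).** Let $s>1/2$.

(a) If $\kappa>\kappa_{\rm mp}(a,s)$ and $\tau$ is small enough, then whp staged BMP-A reaches residual $s\sqrt N$ with at most $\kappa N$ flips, for all $\|y\|\le a\sqrt N$.

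(b) Let $y^\circ$ be the target of a deterministic $\theta^\dagger$ with $\|\theta^\dagger-\theta_\mu\|=O(\sqrt d)$, and let $\lambda\le\sqrt{n/d}$. Then whp a polynomial-time attack reaches residual $s\sqrt N$ for all $\|y-y^\circ\|\le a\sqrt N$.

(c) Fix a subspace $W$ of constant dimension. For either attack, with $y^\circ=0$ in (a), whp $\|x(u)-x(u')\|_1=o(N)$ uniformly over unit vectors $u,u'\in W$ with $\|u-u'\|\le d^{-1/4}$.

Part (b) shows that the floor can also be approached for distant target policies, where the attack may use $\Theta(n)$ flips.

## 4 Impossibility Conditions for Stable Attacks

We consider two ways to beat pursuit.

- **(B) Fewer flips.** Here $y^\circ=0$ and $0<\kappa<\kappa_{\rm mp}(a,s)$. A pair $(u,x)$ is *successful* if $\|x\|_0\le\kappa N$ and $\|y(u)-Vx\|\le s\sqrt N$.
- **(U) Below the floor, with unlimited flips.** Here $s<1/2$, and $y^\circ$ may depend on the dataset in any way. A pair $(u,x)$ is *successful* if $\|y(u)-Vx\|\le s\sqrt N$.

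Each result in this section holds in both cases. Its constants depend only on $a,s,\kappa,\gamma$.

### 4.1 Jumps and Instability

**Theorem 4.1 (Beating pursuit forces a jump).** There are constants $\delta>0$ and $k$ such that the following holds whp for any fixed $k$-dimensional subspace $W$. If a map $u\mapsto x(u)$ is successful on the whole unit sphere of $W$, then there are arbitrarily close $u,u'$ on that sphere with $\|x(u)-x(u')\|_1>\delta N$.

Theorem 4.1 assumes no modulus of continuity and no bound on computation. The next result shows that large changes also occur near almost every target on which the attack succeeds.

**Theorem 4.2 (Beating pursuit forces instability).** There is $\delta>0$ with the following property. Let $u,u'$ be a uniformly random pair of unit vectors at angle $\varphi$, independent of $(V,y^\circ)$, where $\varphi\to0$ and $\varphi^2d\to\infty$. For every measurable attack, run on both targets with the same independent random seed,
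$$\Pr\big[(u,x(u))\text{ is successful and }\|x(u)-x(u')\|_1\le\delta N\big]\to0 .$$

By Theorem 3.2, neither $\kappa_{\rm mp}$ nor the constant $1/2$ can be improved in these two theorems.

**Corollary 4.3 (Low-degree attacks).** Let $f:\mathbb R^d\to\mathbb R^n$ be a polynomial of degree $D=o(d)$ with $\mathbb E\|f(u)\|^2=O(N)$ for uniform $u$. Its coefficients and a base pattern $x^\circ\in\{0,1\}^n$ may depend arbitrarily on $(V,y^\circ)$. Draw $\omega$ uniformly from $[1/3,2/3]$, and obtain $x(u)$ by toggling $x^\circ_i$ whenever $f_i(u)>\omega$. This attack succeeds with probability $o(1)$.

### 4.2 Structure of Successful Attacks

Both theorems follow from one property of the dictionary.

**Proposition 4.4 (Bounded lists).** There are positive constants $\delta,c,C,J$ such that the following holds whp, for any fixed subspace $W$ of dimension $k=o(d)$ and simultaneously for all allowed centers. There is a finite set of labels $\Gamma$, each with a positive semidefinite matrix $A_\Gamma$ on $W$ satisfying
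$$\|A_\Gamma\|\le C,\qquad \operatorname{tr}A_\Gamma\le C(1+k/L).$$
Every successful pair $(u,x)$ with $u\in W$ has a list of at most $J$ labels, such that:

1. $u^\top A_\Gamma u\ge c$ for every $\Gamma$ on the list.
2. One label on the list also appears on the list of every successful $(u',x')$ with $u'\in W$, $\|u-u'\|\le\delta$ and $\|x-x'\|_1\le\delta N$.

By the first property, each label serves only a small fraction of the targets when $k$ is large. By the second, an attack without jumps would cover the sphere by such small open sets, with bounded overlap. Gromov's waist theorem forbids such a cover.

## 5 The Minimum-Flip Attack

For $\kappa>0$, let $z\in(0,1)$ solve $a^2z^2+\kappa z=s^2$, and put
$$I_s(\kappa)=\frac{a^2(1-z)^2}{\kappa}+z-1-\log z .$$

**Theorem 5.1 (Minimum number of flips).** The equation $I_s(\kappa)=\kappa$ has a unique positive root $\kappa_{\rm opt}(a,s)$. If $y$ is independent of $V$ and $\|y\|=a\sqrt N$, then
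$$K^\star(y,s\sqrt N)/N\to\kappa_{\rm opt}(a,s)\quad\text{in probability.}$$
Moreover, $\kappa_{\rm opt}(a,s)<\kappa_{\rm mp}(a,s)$ for all $0<s<a$.

Thus better flip sets exist at every tolerance, but they cannot be selected stably. For $a=2$, the formulas give:

| Tolerance $s$ | 1 | 0.6 | 0.4 |
|---|---|---|---|
| Minimum flips, $\kappa_{\rm opt}$ | 1.53 | 2.48 | 3.23 |
| Pursuit and stable attacks, $\kappa_{\rm mp}$ | 1.55 | 2.75 | $\infty$ |

The norm, spectral and coherence certificates of Yang, Xu and Lai exclude only budgets $o(N)$ here, since $\|V\|^2\ge n/d$ and the coherence is $\Omega(d^{-1/2})$.

## 6 Conclusion

For unplanted targets, pursuit marks the exact boundary of stable label flip attacks, both in the number of flips and in the best residual at any budget. The results are asymptotic and assume isotropic features. They exclude stable and low-degree attacks, and they leave open whether an unstable polynomial-time attack can do better.

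## References

- S. Bhamidi, D. Gamarnik, S. Gong (2025). Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. arXiv:2507.19259.
- G. Bresler, B. Huang (2021). The algorithmic phase transition of random $k$-SAT for low degree polynomials. FOCS.
- Z. Chase, B. Chornomaz, S. Moran, A. Yehudayoff (2024). Local Borsuk–Ulam, stability, and replicability. STOC.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
- A. Frieze (1990). On the independence number of random graphs. *Discrete Math.* 81.
- D. Gamarnik, E. Kızıldağ, W. Perkins, C. Xu (2022). Algorithms and barriers in the symmetric binary perceptron model. arXiv:2203.15667.
- D. Gamarnik, I. Zadik (2017). High-dimensional regression with binary coefficients. arXiv:1701.04455.
- M. Gromov (2003). Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13.
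- B. Huang, M. Sellke (2025a). Tight Lipschitz hardness for optimizing mean field spin glasses. *Comm. Pure Appl. Math.* 78.
- B. Huang, M. Sellke (2025b). Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427.
- B. Huang, M. Sellke, N. Sun (2026). Algorithmic threshold for high-dimensional projection pursuit I. arXiv:2608.29416.
- Y. Memarian (2011). On Gromov's waist of the sphere theorem. *J. Topol. Anal.* 3.
- A. Nika et al. (2025). Policy teaching via data poisoning in learning from human preferences. AISTATS.
- R. Rafailov et al. (2023). Direct preference optimization. NeurIPS.
- M. Sellke (2025). Tight low degree hardness for optimizing pure spherical spin glasses. Preprint.
- R. Venkataramanan, T. Sarkar, S. Tatikonda (2014). Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory* 60.
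- A. Wein (2022). Optimal low-degree hardness of maximum independent set. *Math. Stat. Learn.* 4.
- J. Wen, H. Li (2021). Binary sparse signal recovery with binary matching pursuit. *Inverse Problems* 37.
- C. Yang, W. Xu, L. Lai (2026). Efficient preference poisoning attack on offline RLHF. ICML; arXiv:2605.02495.

## Appendix A: Proofs of Theorems

The letters $c,C$ denote positive constants that may change from line to line. We write $V_A$ for the submatrix with columns in $A$, and $\Pi_W$ for projection onto $W$.

### A.1 Properties of the Dictionary

For fixed $\nu>0$,
$$\#\{A\subseteq[n]:|A|\le\nu N\}\le e^{(\nu+o(1))d/2}.\tag{1}$$
A uniform unit vector $w$ satisfies $\mathbb Ee^{tw_1}\le e^{t^2/(2d)}$. The density bound and a union bound over signs therefore give, for a fixed set $B$, a fixed unit vector $u$ and $\alpha>0$,
$$\Pr\Big[\sum_{i\in B}|\langle v_i,u\rangle|\ge\alpha|B|/\sqrt N\Big]\le\big(4e^{-\alpha^2L}\big)^{|B|}.\tag{2}$$

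**Lemma A.1.** Fix $\nu,\xi>0$, $\alpha\in(0,1)$, a set $I$ of $\Omega(n)$ indices, and a subspace $W$ of any dimension $k$. The following hold whp.

(a) Every $V_A$ with $|A|\le\nu N$ has all singular values within $\sqrt\nu+\xi$ of $1$.

(b) On an enlarged probability space, the columns indexed by $I$ include $ne^{-o(L)}$ independent uniform unit vectors.

(c) For every unit $u$, at least $ne^{-\alpha L}\ge d$ indices $i\in I$ satisfy $\langle v_i,u\rangle\ge\alpha/\sqrt N$.

(d) $\max_i\|\Pi_Wv_i\|^2\le C(k+L)/d$.

*Proof.* Multiply each column by an independent copy of $\|\mathcal N(0,I_d/d)\|$, and call the result $X$. Whp all multipliers are $1+o(1)$. Each column of $X$ has density at most $2$ relative to $\mathcal N(0,I_d/d)$. Part (d) now follows from a chi-square tail bound.

By the Davidson–Szarek inequality, some singular value of $X_A$ lies outside $1\pm(\sqrt{|A|/d}+t)$ with probability at most $2^{|A|+1}e^{-dt^2/2}$. Taking $t=\sqrt\nu+\xi/2$ and using (1) proves (a).

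For large $C$, the slab $|\langle v,\theta^\circ\rangle|\le C\sqrt L$ has uniform measure $1-o(1/n)$. The column density on it is at least $e^{-C\sqrt L}$. So the column law is a mixture that gives weight $e^{-o(L)}$ to the uniform law on the slab. Whp $ne^{-o(L)}$ columns in $I$ come from this component. They can be coupled to uniform vectors with total error $o(1)$, which proves (b).

For (c), choose $\alpha<\alpha'<\sqrt\alpha$. A cap at height $\alpha'/\sqrt N$ has measure $e^{-(\alpha'^2+o(1))L}$. The expected number of vectors from (b) in it is at least $2ne^{-\alpha L}\ge d^{1+c}$. Apply the Chernoff bound over an $((\alpha'-\alpha)/\sqrt N)$-net of the sphere, which has size $e^{O(d\log d)}$. ∎

We use the lemma for finitely many parameter choices. Part (a) implies
$$\|Vw\|^2\le C\|w\|_1\qquad\text{if }\|w\|_\infty\le1\text{ and }\|w\|_1=O(N).\tag{3}$$
Indeed, the extreme points of $\{\|w\|_\infty\le1,\ \|w\|_1\le t\}$ have at most $\lceil t\rceil$ nonzero entries and squared norm at most $t$. The constant in (3) is absolute when $\|w\|_1\le N$.

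### A.2 Proof of Theorem 3.1

**Lemma A.2.** Let $\alpha\in(0,1)$ satisfy $2\alpha s>1/\alpha$, let $0<\tau\le\alpha s^2$, and put $g(\rho)=2\alpha\sqrt\rho-1/\alpha$. Suppose $\rho_0\le a^2$ and $0\le\rho_{j+1}\le\rho_j-\tau g(\rho_j)$. Then $\rho_j\le s^2$ for all
$$j\ge1+\frac1\tau\int_{s^2}^{a^2}\frac{d\rho}{g(\rho)}.$$

*Proof.* Since $g$ is increasing, each step that stays above $s^2$ uses at least $\tau$ of the integral. The convex function $\rho-\tau g(\rho)$ is at most $s^2$ at both ends of $[0,s^2]$. Hence the sequence never leaves that interval after entering it. ∎

**Part (a).** Put $\rho=\|r\|^2/N$. During the first $d$ steps, Lemma A.1(c) supplies an unused column with score at least $\alpha\sqrt\rho$. Thus Lemma A.2 applies with $\tau=1/N$. Its integral tends to $\kappa_{\rm mp}(a,s)$ as $\alpha\uparrow1$.

**Part (b).** For $\eta\in(0,1)$, define
$$T(\rho)=\max\{\sqrt\rho,\tfrac12\}+2\eta,\qquad F(\rho)=\int_0^\rho\frac{dt}{2T(t)-1}.\tag{4}$$
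The function $F$ is increasing and concave, and $F'$ is bounded and Lipschitz. As $\eta\downarrow0$, the difference $F(a^2)-F(s^2)$ increases to $\kappa_{\rm mp}(a,s)$. Fix $\eta$ so that
$$F(s^2)+\kappa<F(a^2).\tag{5}$$

Run the algorithm without its stopping rule, and place checkpoints every $m=\lfloor\tau N\rfloor$ flips. By (3), the values $\rho_j$ at the checkpoints are bounded independently of $\tau$.

If column $i$ is unused at a checkpoint, the residual $r$ there equals that of the run with column $i$ deleted. The latter is independent of $v_i$. So (2) gives, for each fixed $\xi>0$,
$$\mathbb E\sum_{i\text{ unused}}\Big(\frac{\sqrt N\,|\langle v_i,r\rangle|}{\|r\|}-1-\xi\Big)_+\le n\int_{1+\xi}^\infty4e^{-t^2L}\,dt=o(N).$$
Hence whp the next block $B$ of $m$ flips has $\sum_{i\in B}\langle v_i,r\rangle\le m(\sqrt{\rho_j}+\eta)$. For small $\tau$, Lemma A.1(a) gives $\|V\mathbf 1_B\|^2\ge(1-\eta)m$. Therefore
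$$\rho_{j+1}\ge\rho_j-\frac mN\big(2T(\rho_j)-1\big),\qquad\text{so}\qquad F(\rho_{j+1})\ge F(\rho_j)-\frac mN-C\tau^2 .$$
Within the budget, $F(\rho_j)\ge F(a^2)-\kappa-C\tau$. Between checkpoints the residual moves by at most $C\sqrt{\tau N}$. By (5), it stays above $s\sqrt N$ when $\tau$ is small. ∎

### A.3 Proof of Theorem 3.2

**Part (a).** Whp $\max_i\omega_i=o(1)$. By Lemma A.1(c) for the current group, each selected column has score at least $\alpha\sqrt\rho-o(1)$. For small $\tau$, the selected block has $\|V\mathbf 1_B\|^2\le m/\sqrt\alpha$. Apply Lemma A.2 with step $m/N$, taking $\alpha$ close to $1$ and then $\tau$ small.

**Part (b).** First flip each label independently with probability $p_i=\sigma(-\langle v_i,\theta^\dagger-\theta_\mu\rangle)$. The new dataset satisfies Assumption 2.1 with $\theta^\circ=\theta^\dagger-\theta_\mu$. The residual is
$$y^\circ-Vx=\sum_i(p_i-x_i)v_i-\lambda(\theta^\dagger-\theta_\mu),$$
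which has norm at most $L\sqrt n$ whp.

Run signed BMP-A on the first half of the new dictionary, and use Lemma A.1(c) with $\alpha=1/4$. While $\|r\|\ge4\sqrt N$ and fewer than $ne^{-L/4}$ columns are used, each step reduces $\|r\|$ by at least $1/(8\sqrt N)$. Since $L\sqrt{nN}=o(ne^{-L/4})$, the residual reaches $4\sqrt N$. Now add $y-y^\circ$ to the residual, and apply part (a) to the second half with radius $a+4$.

**Part (c).** Only the staged phase depends on $u$. Fix $u$, and put $e_1=d^{-1/5}$ and $e_{j+1}=e_j^{1/5}$.

In stage $j$, condition on the dictionary, the earlier randomness, the selected block $B$, and the perturbed scores of the rest of the group. Let $t$ be the largest of those scores. By memorylessness, the margins by which the members of $B$ exceed $t$ are independent, with densities at most $L^2$. So at most $4\sqrt{e_j}L^2m$ margins are at most $2\sqrt{e_j}$, except with probability $e^{-\sqrt d}$.

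On these events, take any $u'$ within $2d^{-1/4}$ of $u$. We show by induction that the two residuals entering stage $j$ satisfy $\|r-r'\|\le e_j\sqrt N$. This is clear for $j=1$.

Match each $i\in B\setminus B'$ with a distinct $i'\in B'\setminus B$. The margin of $i$ is at most $|\langle v_i,r-r'\rangle|+|\langle v_{i'},r-r'\rangle|$. By Lemma A.1(a), at most $Ce_jN$ indices in $B\cup B'$ have $|\langle v_i,r-r'\rangle|>\sqrt{e_j}$. Thus
$$|B\setminus B'|\le C\sqrt{e_j}\,L^2N=o(N).$$
By (3), the next residuals differ by at most $(e_j+Ce_j^{1/4}L)\sqrt N\le e_{j+1}\sqrt N$, which closes the induction.

Finally, take a union bound over a $d^{-1/4}$-net of the sphere of $W$, which has polynomial size. ∎

### A.4 Proof of Proposition 4.4

We improve a successful flip set by local descent. At a nearly stationary point, almost every recent flip must have an unusually high score. The first lemma shows that such flips cannot keep appearing.

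Fix $\eta,\tau\in(0,1)$ and $C_1>0$, and put $m=\lfloor\tau N\rfloor$. A *ladder of length $\ell$* consists of disjoint index sets $B_0,\dots,B_\ell$ and vectors $r^\circ,z_1,\dots,z_\ell$ of norm at most $a\sqrt N$. We require $|B_0|\le C_1N$ and, for $1\le j\le\ell$,
$$|B_j|=m,\qquad z_j\in r^\circ+W+\operatorname{span}\{v_i:i\in B_0\cup\dots\cup B_{j-1}\},$$
$$\sum_{i\in B_j}|\langle v_i,z_j\rangle|\ge m\big(\|z_j\|/\sqrt N+\eta\big).\tag{6}$$

**Lemma A.3 (Ladders are short).** There is a constant $\ell=\ell(a,\eta,\tau,C_1)$ such that, for any fixed $W$ of dimension $o(d)$, whp no ladder has length $\ell$.

*Proof.* Round $r^\circ$ to a fixed $\xi\sqrt N$-net of its ball, of size $e^{C_2d}$ with $C_2=C_2(a,\xi)$. The vector $z_j-r^\circ$ lies in a subspace of dimension $o(d)$ determined by the earlier columns. Round it to a $\xi\sqrt N$-net of the ball of radius $2a\sqrt N$ in that subspace, of size $e^{o(d)}$.

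By (3), the left side of (6) changes by at most $C\xi\sqrt{mN}$. For small $\xi=\xi(a,\eta,\tau)$, the rounded vectors therefore satisfy (6) with $\eta/2$ and have norm at most $2a\sqrt N$.

Fix the sets $B_j$ and the net indices. The rounded $z_j$ depends only on earlier columns. By (2), its inequality has conditional probability at most $4^m\exp(-mL(1+\eta/(2a)))$. Using (1) and $mL=(\tau+o(1))d/2$, the union bound is
$$\exp\Big(d\Big[C_2+\frac{C_1}2-\frac{\ell\tau\eta}{4a}+o(1)\Big]\Big).$$
This tends to zero for large $\ell$. ∎

The rest of the proof is deterministic, on the events of Lemmas A.1 and A.3.

**Step 1 (states and potential).** A *state* is a pair $(u,p)$, with $u$ a unit vector in $W$ and $p\in[0,1]^n$. The distance between states is $\|u-u'\|+\|p-p'\|_1/N$. Put
$$r=y(u)-Vp,\qquad \rho=\frac{\|r\|^2+\sum_ip_i(1-p_i)}N,\qquad q_i=\langle v_i,r\rangle+p_i .$$
Replacing $p$ by $p+\Delta$ changes $N\rho$ by exactly
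$$\sum_i(1-2q_i)\Delta_i+\|V\Delta\|^2-\|\Delta\|^2.\tag{7}$$

- In case (B), take $\eta,T,F$ from (4) and (5). Choose $b\in(s,a)$ with $F(s^2)+\kappa<F(b^2)$, and set $\Phi=NF(\rho)+\|p\|_1$.
- In case (U), choose $b\in(s,\min\{a,1/2\})$. Set $\eta=(1/2-b)/2$, $T\equiv1/2$, $F(\rho)=\rho$ and $\Phi=N\rho$.

Let $\mathcal X=\{\Phi\le NF(b^2)\}$. On $\mathcal X$ we have $\rho\le b^2$ and $T=T(\rho)\ge\sqrt\rho+2\eta$. Every successful pair has $\Phi\le N(F(b^2)-c_0)$ for a constant $c_0>0$.

Fix $\tau$ small enough, in terms of $a,b,\eta$, for Steps 4 and 5. Put $\zeta=\eta\tau/8$.

**Step 2 (descent).** Write $[t]=\min\{\max\{t,0\},1\}$. Define
$$G_i=(1-p_i)[q_i-T]-p_i[T-q_i],\qquad w_i=(1-p_i)\mathbf 1_{q_i>T}+p_i\mathbf 1_{q_i<T},$$
omitting the first term of each in case (B). Then $|G_i|=w_i\,[\,|q_i-T|\,]$. A descent step replaces $p$ by $p+hG$, which stays in $[0,1]^n$ for $h\le1$.

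We claim that $\|w\|_1\le CN$ on $\mathcal X$. In case (B) this follows from $w\le p$. In case (U), suppose $\nu N$ indices have $|\langle v_i,r\rangle|>b+\eta$. Lemma A.1(a) gives
$$\nu(b+\eta)^2\le(2+\sqrt\nu)^2b^2,$$
which fails for a large constant $\nu$. So there are $O(N)$ such indices. Every other index has $|q_i-p_i|\le1/2-\eta$, which implies $w_i\le p_i(1-p_i)/\eta$. These terms sum to at most $b^2N/\eta$, proving the claim.

By (7) and the concavity of $F$, one step changes $\Phi$ by at most
$$F'(\rho)\Big(-2h\sum_iG_i(q_i-T)+h^2\|VG\|^2\Big).$$
In case (B) this uses $F'(\rho)(2T-1)=1$. Cauchy–Schwarz gives $\sum_iG_i(q_i-T)\ge\|G\|_1^2/\|w\|_1$, and (3) gives $\|VG\|^2\le C\|G\|_1$.

Choose the constant $h$ small relative to $\zeta$. Then $\Phi$ drops by at least $ch\zeta^2N$ at every state of $\mathcal X$ with $\|G\|_1>\zeta N$. Since $\Phi\ge0$, there is a constant $J$ such that descent from any successful pair reaches $\|G\|_1\le\zeta N$ in fewer than $J$ steps. Until then, $\Phi$ does not increase.

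An integral coordinate can move only if $w_i=1$. Hence $J$ steps inside $\mathcal X$ create at most $C_3N$ fractional coordinates, for a constant $C_3$.

**Step 3 (lists).** Take two states at distance $e\le1$, one of them in $\mathcal X$. By (3), $\|r-r'\|\le C\sqrt{eN}$. So $\rho$, $T$ and $\Phi/N$ each differ by at most $C\sqrt e$. Also
$$|G_i-G_i'|\le2|p_i-p_i'|+2(w_i+w_i')\big(|\langle v_i,r-r'\rangle|+|p_i-p_i'|+|T-T'|\big).$$
If both states lie in $\mathcal X$, sum over $i$ and apply (3) to signed copies of $w$ and $w'$. This gives
$$\|G-G'\|_1\le C\sqrt e\,N.\tag{8}$$
The next states are therefore at distance at most $C\sqrt e$.

Let $\mathcal S$ consist of the states in $\mathcal X$ with $\|G\|_1\le2\zeta N$ and at most $C_3N$ fractional coordinates. Join two states of $\mathcal S$ if their distance is at most $\zeta$. The labels are the connected components of this graph. There are finitely many, because the state space is totally bounded.

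The list of $(u,x)$ consists of the components visited by its descent iterates $0,\dots,J-1$. For small $\delta$, induction using (8) and the slack $c_0$ shows that the iterates of a nearby successful pair stay in $\mathcal X$ and stay close to those of $(u,x)$, until the latter first have $\|G\|_1\le\zeta N$. At that time both states lie in $\mathcal S$ and are adjacent. This proves property 2.

**Step 4 (a component uses few columns).** Fix a component $\Gamma$ and a state $(u^\circ,p^\circ)\in\Gamma$ with residual $r^\circ$. Let $B_0$ consist of the fractional coordinates of $p^\circ$ and, in case (B), also those equal to $1$. Then $|B_0|\le C_1N$ for a constant $C_1$.

Take a longest ladder starting from $(r^\circ,B_0)$, and let $U$ be the union of its sets. By Lemma A.3, $|U|\le CN$. For $(u,p)\in\Gamma$, let $\Delta$ equal $p-p^\circ$ outside $U$ and zero on $U$. We claim that $\|\Delta\|_1<2m$.

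Suppose not, and follow a path in $\Gamma$ from $(u^\circ,p^\circ)$ to the first violation. There $2m\le\|\Delta\|_1\le3m$. Call an index with $\Delta_i\ne0$ *held* if
$$\operatorname{sign}(\Delta_i)(q_i-T)\ge-\eta/2 .$$
Outside $U$, the vector $p^\circ$ is binary, and it is zero in case (B). So an index that is not held has $|G_i|\ge\eta|\Delta_i|/2$. Such indices carry at most $4\zeta N/\eta\le m$ of $\|\Delta\|_1$. We can therefore choose a set $B$ of $m$ held indices.

For $i\in B$, the number $\langle v_i,r\rangle+\Delta_i$ equals $q_i$ if $\Delta_i>0$, and $q_i-1$ if $\Delta_i<0$. The second case occurs only in (U), where $T=1/2$. In both cases,
$$|\langle v_i,r\rangle+\Delta_i|\ge T-\eta/2\ge\sqrt\rho+3\eta/2 .$$

Put $z=r+V\Delta$. Then $z\in r^\circ+W+\operatorname{span}V_U$, and $\|z\|/\sqrt N\le\sqrt\rho+C\sqrt\tau\le a$. Moreover,
$$\langle v_i,z\rangle=\langle v_i,r\rangle+\Delta_i+\big((V^\top V-I)\Delta\big)_i ,\qquad \sum_{i\in B}\big|\big((V^\top V-I)\Delta\big)_i\big|\le C\sqrt\tau\,m .$$
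For the last bound, use convexity to reduce to a sign vector $\Delta$ on $3m$ coordinates, and apply Lemma A.1(a) to $4m$ columns. The constants multiplying $\sqrt\tau$ are absolute. For small $\tau$, the pair $(B,z)$ thus satisfies (6) and extends the ladder. This contradiction proves the claim.

**Step 5 (the matrices).** Put $e^\circ=Vp^\circ-y^\circ=a\sqrt Nu^\circ-r^\circ$, so $\|e^\circ\|\le2a\sqrt N$. Every state in $\Gamma$ satisfies
$$a\sqrt N\,u=(r+V\Delta)+e^\circ+V_U(p-p^\circ)_U .$$
For small $\tau$, the first term has norm at most $(a+b)\sqrt N/2$. Taking the inner product with $u$ gives
$$\tfrac12(a-b)\sqrt N\le|\langle u,e^\circ\rangle|+\sqrt{|U|}\,\|V_U^\top u\| .$$
Hence $u^\top A_\Gamma u\ge c$ for
$$A_\Gamma=\Pi_W\big(e^\circ e^{\circ\top}/N+V_UV_U^\top\big)\Pi_W .$$
Parts (a) and (d) of Lemma A.1 give the bounds on its norm and trace. No constant depends on $W$ or $y^\circ$. ∎

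### A.5 Proof of Theorem 4.1

We use Gromov's waist theorem (Gromov, 2003; Memarian, 2011). It states that a continuous map $S^{k-1}\to\mathbb R^q$, with $q\le k-1$, has a fiber whose geodesic $t$-neighborhood has measure at least that of the $t$-neighborhood of an equatorial $S^{k-1-q}$, for every $t>0$.

Suppose the attack succeeds on the whole sphere of $W$ and has no such jump. Let $O_\Gamma$ be the interior of the set of $u$ for which $\Gamma$ is on the list of $(u,x(u))$. By Proposition 4.4, these sets form a finite open cover, and each point lies in at most $J$ of them.

Take a subordinate partition of unity $(\phi_\Gamma)$ and distinct real numbers $t_\Gamma$. Define
$$f(u)=\sum_\Gamma\phi_\Gamma(u)\,(1,t_\Gamma,\dots,t_\Gamma^{2J-1})\in\mathbb R^{2J}.$$
Any $2J$ of these Vandermonde vectors are linearly independent. So $f(u)$ determines all the $\phi_\Gamma(u)$, and each fiber lies in a single $O_\Gamma$.

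Let $c,C$ be the constants of Proposition 4.4, and put $t=\tfrac12\sqrt{c/C}$. By the waist theorem and Markov's inequality, some fiber has a $t$-neighborhood of measure at least $1-2J/(k\sin^2t)$. On that neighborhood $u^\top A_\Gamma u\ge c/4$. Its measure is therefore at most $4\operatorname{tr}A_\Gamma/(ck)\le8C/(ck)$ for large $d$. These bounds conflict when $k$ is a large constant. ∎

### A.6 Proof of Theorem 4.2 and Corollary 4.3

Increase $s$ and $\kappa$ slightly while staying in case (B) or (U), and apply Proposition 4.4 to the new parameters. For small $\delta$, (3) shows that on the event in the theorem both pairs are successful for the new parameters.

Choose $k=o(d)$ with $k\varphi^2\to\infty$. Draw a uniform $k$-dimensional subspace $W$, then a uniform orthonormal pair $u,z\in W$, and put $u'=u\cos\varphi+z\sin\varphi$. This gives the required law, and $(u,u')$ is exchangeable given $W$. Condition on $V$, $y^\circ$, the seed and $W$, on the event of Proposition 4.4.

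Let $\mathcal E$ be the event that $(u,x(u))$ is successful and some matrix $A$ on its list has $u'^\top Au'\ge u^\top Au$. We have
$$u'^\top Au'-u^\top Au=\sin^2\varphi\,(z^\top Az-u^\top Au)+\sin2\varphi\;u^\top Az .$$
So $\mathcal E$ requires $z^\top Az\ge c/2$ or $|u^\top Az|\ge(c/4)\tan\varphi$ for some listed $A$. Given $u$, the list is fixed, and Markov's inequality yields
$$\Pr[\mathcal E]\le J\Big(\frac{2C(1+k/L)}{c(k-1)}+\frac{16C^2}{c^2(k-1)\tan^2\varphi}\Big)=o(1).$$
On the event in the theorem, the two lists share a label. Then either $\mathcal E$ holds, or it holds with $u$ and $u'$ exchanged. The probability is at most $2\Pr[\mathcal E]=o(1)$, which proves the theorem.

For the corollary, assume $D\ge1$ and take $\varphi=(dD)^{-1/4}$. Spherical harmonics of degree at most $D$ have Laplace eigenvalue at most $D(D+d-2)$. Integrating along the geodesic from $u$ to $u'$ gives
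$$\mathbb E\|f(u)-f(u')\|^2\le\varphi^2\,\frac{D(D+d-2)}{d-1}\,\mathbb E\|f(u)\|^2=o(N).$$
The threshold $\omega$ separates $f_i(u)$ from $f_i(u')$ with probability at most
$$9\,|f_i(u)-f_i(u')|\,\big(|f_i(u)|+|f_i(u')|\big).$$
By Cauchy–Schwarz, $\mathbb E\|x(u)-x(u')\|_1=o(N)$. Now apply Theorem 4.2. ∎

### A.7 Proof of Theorem 5.1

Put $\chi(z)=z-1-\log z$ and $w=1-z$. Direct maximization shows
$$I_s(\kappa)=\max_{t\ge0}\Big\{\log(1+t\kappa)+\frac{ta^2}{1+t\kappa}-ts^2\Big\},\tag{9}$$
with maximizer given by $z=1/(1+t\kappa)$. Hence $I_s'(\kappa)=w/\kappa-a^2w^2/\kappa^2$.

**Step 1 (unique root).** We have $I_s(\kappa)\to\infty$ as $\kappa\to0$, and $I_s(\kappa)=O(\log\kappa)$ as $\kappa\to\infty$. Since $\kappa z<a^2w(1+z)$, we also have $a^2w^2/\kappa>wz/(1+z)$. At any root of $I_s(\kappa)=\kappa$,
$$\kappa(I_s'-1)=w-\frac{2a^2w^2}\kappa-\chi(z)<\frac{w^2}{2-w}-\chi(1-w)=\sum_{j\ge2}\Big(2^{1-j}-\frac1j\Big)w^j\le0 .$$
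So $I_s(\kappa)-\kappa$ has exactly one zero, where it changes from positive to negative.

In the next two steps we replace $V$ by the matrix $X$ from the proof of Lemma A.1. By part (a) of that lemma, this changes every sum of $O(N)$ columns by $o(\sqrt N)$.

**Step 2 (lower bound).** Let $\kappa<\kappa_{\rm opt}$. By (3), flip sets smaller than $\tau N$ fail for a small constant $\tau$. Choose $s'\in(s,a)$ so that $I_{s'}(\kappa')>\kappa'$ throughout $[\tau,\kappa]$. For a fixed $x$ with $\kappa'N$ ones, the Gaussian Chernoff bound and (9) give
$$\Pr\big[\|y-Xx\|\le s'\sqrt N\big]\le2^{\kappa'N}e^{-dI_{s'}(\kappa')/2}.$$
A union bound using (1) excludes all such $x$.

**Step 3 (upper bound).** We combine a truncated second moment with concentration, following the approach of Frieze (1990). Let $\kappa>\kappa_{\rm opt}$, and choose $s'<s''<s$ with $I_{s'}(\kappa)<\kappa$. In this step $z$ corresponds to $s'$. By Lemma A.1(b), we may use $K=\lfloor\kappa N\rfloor$ groups, each of $M=e^{(1+o(1))L}$ independent $\mathcal N(0,I_d/d)$ columns. We pick one column from each group.

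Let $Q$ be the law of a Gaussian $K$-tuple, reweighted by a function of its sum $Z$ so that $Z\sim\mathcal N((1-z)y,\,zKI_d/d)$. For $S\subseteq[K]$, let $f_S$ be the likelihood ratio of the columns in $S$. It depends only on their sum. With $\phi=|S|/K$, that sum has $Q$-law
$$\mathcal N\big(\phi(1-z)y,\ (1-\phi+\phi z)\,|S|\,I_d/d\big).$$
Since $\chi$ is convex and $\chi(1)=0$, for large $d$,
$$\mathbb E_Q\log f_S=\frac d2\Big(\frac{\phi a^2(1-z)^2N}{K}+\chi(1-\phi+\phi z)\Big)\le\frac{\phi d}2\big(I_{s'}(\kappa)+o(1)\big)\le|S|\log M .$$

Under $Q$, the centered variable $\log f_S$ has the form $c_S(\|g\|^2-d)+\langle b_S,g\rangle$, where $g$ is standard Gaussian, $|c_S|\le1/2$ and $\|b_S\|^2=O(d)$. It exceeds $\xi d$ with probability $e^{-\Omega(d)}$ for any fixed $\xi>0$. There are only $2^K=e^{o(d)}$ sets $S$. So the event
$$\mathcal A=\big\{\|Z-y\|\le s''\sqrt N,\ \text{ and } f_S\le M^{|S|}e^{\xi d}\text{ for all }S\big\}$$
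has $Q(\mathcal A)\ge1/2$.

Let $Y$ be the sum of $f_{[K]}\mathbf 1_{\mathcal A}$ over all $M^K$ tuples, so $\mathbb EY\ge M^K/2$. Given the columns in $S$, the conditional mean of one summand is at most $\min\{f_S,\,M^{|S|}e^{\xi d}\}$. Grouping pairs of tuples by their common columns gives $\mathbb EY^2\le2^KM^{2K}e^{\xi d}$. Therefore $\Pr[Y>0]\ge e^{-2\xi d}$.

The smallest residual over tuples is a $\sqrt{K/d}$-Lipschitz function of the underlying standard Gaussians. It differs from its mean by more than $t\sqrt N$ with probability at most $2e^{-t^2d/(2\kappa)}$. Take $t=(s-s'')/3$ and $\xi=t^2/(8\kappa)$. The mean is then at most $(s''+t)\sqrt N$. So whp the smallest residual is at most $(s-t)\sqrt N$.

**Step 4 (strict gap).** Only $s>1/2$ needs proof. Theorem 3.1(a) gives $\kappa_{\rm opt}\le\kappa_{\rm mp}$. Let $t$ be the maximizer in (9). Implicit differentiation of $I_s(\kappa)=\kappa$ yields
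$$-\frac{d(s^2)}{d\kappa_{\rm opt}}=\frac{1-I_s'}t=\frac1t+ts^2-1\ \ge\ 2s-1=-\frac{d(s^2)}{d\kappa_{\rm mp}}.$$
Equality requires $ts=1$. In that case $\kappa=sw/z$ and $a^2w^2/\kappa=w(s-w)/z$. Then $I_s-\kappa=\chi(z)-w^2/z<0$, which is impossible at a root.

Thus $\kappa_{\rm mp}-\kappa_{\rm opt}$ is nonnegative and strictly decreasing in $s$ on $(1/2,a)$. It is therefore positive on that interval. ∎
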